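\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fnorm}[1]{\|#1\|_{\mathrm F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\eig}{eig}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title{On the square-root continuity of the fibers\\ of linear moment maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

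\begin{document}
\maketitle

\begin{abstract}
The Schur--Horn theorem, Horn's problem on sums of matrices, and the one-body quantum marginal problem all concern the ordered spectra $\lambda(x)$ of the moment map of a linear representation. We study how far a solution must move when these spectra are changed. For real or complex tensors of order $\kappa$ under a product of general linear groups, we prove that for any $v,w$ there is $u$ with $\lambda(u)=\lambda(v)+\lambda(w)$ and $\|u-v\|^2\le 24(\kappa+1)\|w\|^2$. This is a dimension-free metric form of the convexity theorem for moment maps. For every finite-dimensional unitary representation of a compact connected Lie group, the same holds with a factor logarithmic in $\|v\|/\|w\|$ in place of $24(\kappa+1)$. For each fixed rational representation of a product of general linear groups, we also prove that the fibers of $\lambda$ are $1/2$-H\"older in the Hausdorff distance on the whole moment cone. There the constant necessarily depends on the representation. As an application, we bound the negative curvature at saddle points of convex functions of the ordered spectra of a tensor.
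\end{abstract}

\section{Introduction}

The Schur--Horn theorem \cite{Schur,Horn} decides which vectors can be the diagonal of a self-adjoint matrix with given eigenvalues. Chen and Li \cite{CL} studied how the solutions of this inverse problem depend on its data. Suppose that the eigenvalues of a real symmetric or Hermitian matrix are moved by $\eps$ and remain compatible with its diagonal. They proved that the new data are realized at distance $O(\eps^{1/2})$, with a constant that depends on the matrix. Their purpose was to produce descent paths in optimization problems from quantum computing.

The Schur--Horn problem is one of the simplest members of a large family of inverse eigenvalue problems. In this paper we study continuity for the whole family, which we now describe.

Let $\F$ be $\R$ or $\C$, and fix block sizes $n_1,\dots,n_s$ with sum $n$. Let $G=\prod_i\mathrm{GL}_{n_i}(\F)$ be the group of invertible block diagonal matrices, and let $K$ be its orthogonal or unitary subgroup. A \emph{representation} is a finite-dimensional inner product space $V$ over $\F$ with a rational linear action $x\mapsto g\cdot x$ of $G$, such that $g^*$ acts as the adjoint of $g$. It has \emph{order} $\kappa\ge1$ if it is an invariant subspace of an orthogonal sum of copies of $(\F^n)^{\otimes\kappa}$, on which $g$ acts as $g^{\otimes\kappa}$.

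\begin{definition}[Moment Map]
For $x\in V$, let $\mu(x)$ be the self-adjoint block diagonal matrix such that
\[
\tr(\mu(x)H)=\frac12\,\frac{d}{dt}\Big|_{t=0}\|e^{tH}\cdot x\|^2
\]
for all self-adjoint block diagonal $H$. The vector $\lambda(x)\in\R^n$ lists the eigenvalues of $\mu(x)$, in nonincreasing order within each block.
\end{definition}

We have $\mu(k\cdot x)=k\mu(x)k^*$ for $k\in K$, and $\lambda(tx)=t^2\lambda(x)$ for real $t$. If $V$ has order $\kappa$, then $\mu(x)$ is positive semidefinite and $\tr\mu(x)=\kappa\|x\|^2$. The main examples are the following.
\begin{itemize}
\item (Schur--Horn, $\kappa=2$.) The group $\mathrm{GL}_N\times\mathrm{GL}_1^p$ acts on $\F^{N\times p}$ by $X\mapsto gXD$, with $D$ diagonal. Then $\lambda(X)$ consists of the eigenvalues of $XX^*$ and the diagonal of $X^*X$.
\item (Horn's problem \cite{Klyachko,KT}, $\kappa=2$.) The group acts on tuples of matrices by $X_j\mapsto gX_jg_j^\top$. Then $\lambda$ consists of the eigenvalues of $\sum_jX_jX_j^*$ and those of each $X_j^*X_j$.
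\item (Quantum marginals \cite{Klyachko2}.) For $V=\F^{n_1}\otimes\dots\otimes\F^{n_\kappa}$, the vector $\lambda(x)$ consists of the spectra of the one-body reduced density matrices. For $V=\bigwedge^\kappa\F^n$, it consists of the natural occupation numbers of a state of $\kappa$ fermions.
\end{itemize}

The convexity theorem states that the image of the unit sphere under $\lambda$ is a convex polytope. See \cite{GS,Ness,Kirwan} for the complex case and \cite{OS} for the real case. Sjamaar \cite{Sjamaar} and Knop \cite{Knop} proved that, for Hamiltonian actions with proper moment map, $\lambda$ is open onto its image. These theorems give no estimate for the distance between solutions.

Several estimates are known for the Schur--Horn problem. Besides \cite{CL}, Tam \cite{Tam} proved a square-root estimate for perturbations of the diagonal, again with a constant depending on the base point. The Paulsen problem asks for a uniform estimate when $XX^*$ is close to the identity and the diagonal is close to a constant. It was solved up to polynomial factors in \cite{KLLR,HM}, and with the optimal order over $\C$ in \cite{Paulsen}. We know of no earlier estimate that is uniform over the fibers of a general representation, nor of a dimension-free metric version of the convexity theorem.

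\subsection{Contribution}

Write $\Delta=\lambda(V)$ for the moment cone, and set
\[
\cF(a)=\{x\in V:\lambda(x)=a\},\qquad a\in\Delta .
\]
The set-valued map $\cF$ is the general form of the Schur--Horn mapping of \cite{CL}. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $V$ be a real or complex representation of order $\kappa$. For all $v,w\in V$ there is $u\in V$ such that
\[
\lambda(u)=\lambda(v)+\lambda(w),\qquad \|u-v\|^2\le 24(\kappa+1)\|w\|^2 .
\]
\end{theorem}

The first conclusion alone says that $\Delta$ is convex. The constant in the second does not depend on $v$, on $\dim V$, or on the number and sizes of the blocks.

\begin{corollary}\label{cor:segment}
Let $V$ have order $\kappa$, let $\|v\|=\|w\|=R$, and let $0\le t\le1$. Then there is $u\in V$ with $\|u\|=R$ and
\[
\lambda(u)=(1-t)\lambda(v)+t\lambda(w),\qquad \|u-v\|^2\le 32(\kappa+1)R^2\,t .
\]
\end{corollary}

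\begin{proof}
Apply Theorem~\ref{thm:main} to $\sqrt{1-t}\,v$ and $\sqrt t\,w$. Taking traces gives $\|u\|=R$. Since $1-\sqrt{1-t}\le\sqrt t$, we get $\|u-v\|\le(1+\sqrt{24(\kappa+1)})R\sqrt t$, and $\kappa\ge1$ gives the stated constant.
\end{proof}

The dependence on $t$ is optimal, already for $\lambda(x)=(|x_1|^2,|x_2|^2)$ on $\F^2$ with $v=e_1$ and $w=e_2$.

Corollary~\ref{cor:segment} measures the step from $a=\lambda(v)$ to a target $b$ by the geometry of the moment polytope: the segment from $a$ to $b$ must stay in the polytope when it is prolonged by the factor $1/t$. For fixed $a$, this holds with $t=O(\|a-b\|_1)$ for all $b$ in the polytope. It gives no small $t$ when the step closes a gap between eigenvalues, or makes a strict inequality tight. Our second theorem covers all steps, at the price of a constant that depends on $V$. We write $d_{\mathrm H}$ for the Hausdorff distance.

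\begin{theorem}\label{thm:holder}
For every real or complex representation $V$ of $G$ there is a constant $C_V$ such that
\[
d_{\mathrm H}(\cF(a),\cF(b))\le C_V\|a-b\|_1^{1/2}\qquad\text{for all }a,b\in\Delta .
\]
\end{theorem}

The two theorems cannot be merged into a dimension-free estimate in terms of $\|a-b\|_1$, with any modulus of continuity.

\begin{proposition}\label{prop:counter}
For every integer $M\ge1$ there are a representation of order $2$ and unit vectors $v,w$ in it such that $\|\lambda(v)-\lambda(w)\|_1\le 1/M$ and $\dist(v,\cF(\lambda(w)))\ge 1/7$.
\end{proposition}

Finally, if a logarithm is allowed, the estimate holds for all compact connected groups, with no dependence on the group or on the representation. In this setting $\lambda(x)$ is the point of a fixed closed Weyl chamber that is conjugate to $\mu(x)$.

\begin{theorem}\label{thm:compact}
Let $V$ be a finite-dimensional complex unitary representation of a compact connected Lie group. For all $v,w\in V$ with $w\neq0$ there is $u\in V$ such that $\lambda(u)=\lambda(v)+\lambda(w)$, $\|u\|^2=\|v\|^2+\|w\|^2$, and
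\[
\|u-v\|\le\Big(1+\sqrt{1+\log\big(1+\|v\|^2/\|w\|^2\big)}\,\Big)\|w\| .
\]
\end{theorem}

All three theorems are proved by perturbing $v$ and then scaling by a group element. This strategy, with the distance controlled by a capacity, comes from \cite{KLLR}. Scaling goes back to Kempf and Ness \cite{KN}, and its version for prescribed spectra is developed in \cite{BFGOWW}. Adding two logarithmic capacities, as we shall do, is the analytic counterpart of multiplying highest weight polynomials in the proofs of convexity by Mumford and Brion \cite{Ness,Brion}. The main new step is in Section~\ref{sec:main}. We select a solution by a penalized maximum principle, and compare it with $v$ along a curve of degree $\kappa+1$ that moves the vector and its flag of eigenspaces together.

\subsection{Applications}

\emph{Sums of matrices.} Let $A_1,\dots,A_r$ and $B_1,\dots,B_r$ be positive semidefinite $N\times N$ matrices over $\F$, and let $\eig$ denote the ordered eigenvalues. There are positive semidefinite matrices $C_j$ over $\F$ with
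\[
\eig(C_j)=\eig(A_j)+\eig(B_j),\qquad
\eig\Big(\sum_jC_j\Big)=\eig\Big(\sum_jA_j\Big)+\eig\Big(\sum_jB_j\Big),
\]
such that, for all $N$ and $r$,
\[
\sum_j\fnorm{C_j-A_j}^2\le 288\,\max_j\big(\|A_j\|_2+\|B_j\|_2\big)\sum_j\tr B_j .
\]
Here $\|\cdot\|_2$ is the spectral norm. To see this, apply Theorem~\ref{thm:main} to $v=(A_j^{1/2})$ and $w=(B_j^{1/2})$, obtain $u=(Y_j)$, and set $C_j=Y_jY_j^*$. Then use $\fnorm{YY^*-XX^*}\le(\|X\|_2+\|Y\|_2)\fnorm{Y-X}$.

\emph{Quantum marginals.} Let $v\in(\F^N)^{\otimes3}$ be any state whose three marginals equal $I/N$. Take three probability vectors with entries in $[(1-\eps)/N,(1+\eps)/N]$, where $0<\eps\le1/3$. They are the marginal spectra of a state $u$ with $\|u-v\|^2\le384\,\eps$.

Indeed, write their entries as $(1+3\eps\alpha^{(l)}_i)/N$ for $l=1,2,3$, with indices modulo $N$. The state
\[
w=\frac1N\sum_{i,j}\big(1+\alpha^{(1)}_i+\alpha^{(2)}_j+\alpha^{(3)}_{i+j}\big)^{1/2}\,e_i\otimes e_j\otimes e_{i+j}
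\]
has diagonal marginals with entries $(1+\alpha_i^{(l)})/N$. Apply Corollary~\ref{cor:segment} with $t=3\eps$.

\emph{Frames.} Let $X\in\F^{N\times p}$ satisfy $XX^*=I$, where $p\ge2N$. Suppose that its squared column norms $d_i$ lie between $(1-\eps)N/p$ and $(1+\eps)N/p$, with $0<\eps\le1$. The numbers $(N/p-(1-\eps)d_i)/\eps$ lie in $[0,1]$ and sum to $N$. By Horn's theorem they are the squared column norms of another Parseval frame. Corollary~\ref{cor:segment} with $t=\eps$ gives an equal-norm Parseval frame within squared distance $96\,\eps N$ of $X$. The general theorem thus has the same order as the specialized complex bound in \cite{Paulsen}, with a larger constant.

\emph{Landscape analysis.} Our estimates control the factor $X$, and not only $X^*X$. This is what is needed for optimization on the oblique manifold, and it is the reason for the strong Schur--Horn continuity of \cite{CL}. In Appendix~\ref{app:landscape} we show that, in order $\kappa$, a convex function of $\lambda$ has no spurious local minima on a sphere under convex constraints on $\lambda$. We also give an explicit bound for the negative curvature at its smooth saddle points.

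\subsection{Organization}

Section~\ref{sec:fixed} proves a scaling lemma that is used throughout, and then Theorem~\ref{thm:holder}. Section~\ref{sec:capacity} introduces the logarithmic capacity. Theorem~\ref{thm:main} is proved in Section~\ref{sec:main} and Theorem~\ref{thm:compact} in Section~\ref{sec:compact}. Section~\ref{sec:conclusion} concludes. The appendices contain an estimate for subharmonic functions, the proof of Proposition~\ref{prop:counter}, and the landscape application.

\section{H\"older Continuity for a Fixed Representation}\label{sec:fixed}

We write $V_\C$ and $G_\C$ for the complexifications, which equal $V$ and $G$ when $\F=\C$. The moment map of $V_\C$ restricts to that of $V$. The letter $H$ always denotes a self-adjoint block diagonal matrix, and $\cB\subset G$ is the lower triangular subgroup.

Call $\nu\in\R^n$ \emph{dominant} if it is nonincreasing within each block. Put $\gamma_j(\nu)=\nu_j$ if $j$ is the last index of a block, and $\gamma_j(\nu)=\nu_j-\nu_{j+1}$ otherwise. For $g\in G_\C$, let $g_{(j)}$ consist of the rows of $g$ from the beginning of the block containing $j$ through row $j$. Let $P_j(g)$ be the orthogonal projection onto the row space of $g_{(j)}$. For dominant $\nu$, define
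\[
\ell_\nu(g)=\frac12\sum_j\gamma_j(\nu)\log\det\big(g_{(j)}g_{(j)}^*\big),\qquad
\delta_\nu(g,h)^2=\frac12\sum_j\gamma_j(\nu)\fnorm{P_j(g)-P_j(h)}^2 .
\]
Both expressions are linear in $\nu$. Last indices of blocks do not contribute to $\delta_\nu$, so $\delta_\nu$ is a pseudometric. It is unchanged when either argument is multiplied on the left by an invertible lower triangular matrix. For such a matrix $\beta$ and unitary $k$,
\begin{equation}\label{eq:ell}
\ell_\nu(\beta gk)=\ell_\nu(\beta)+\ell_\nu(g),\qquad \ell_\nu(\beta)=\sum_j\nu_j\log|\beta_{jj}| .
\end{equation}

Let $\theta_i$ be the principal angles between the row spaces of $g_{(j)}$ and $h_{(j)}$. Then
\[
\prod_i\cos^2\theta_i=\frac{|\det(g_{(j)}h_{(j)}^*)|^2}{\det(g_{(j)}g_{(j)}^*)\det(h_{(j)}h_{(j)}^*)},\qquad
\sum_i\sin^2\theta_i=\frac12\fnorm{P_j(g)-P_j(h)}^2 .
\]
The angles vanish when $j$ is the last index of a block. Since $\log\cos\theta\le-\frac12\sin^2\theta$, we obtain
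\begin{equation}\label{eq:angles}
\sum_j\gamma_j(\nu)\log|\det(g_{(j)}h_{(j)}^*)|\le\ell_\nu(g)+\ell_\nu(h)-\tfrac12\delta_\nu(g,h)^2 .
\end{equation}

Given $x\in V$ and $k\in K$, consider the function
\begin{equation}\label{eq:f}
f(H)=\tfrac12\|e^H\cdot x\|^2+\ell_\nu(ke^{-H}).
\end{equation}
For $g=k$ and $h=ke^{-H}$, the left side of \eqref{eq:angles} equals $2\ell_\nu(ke^{-H/2})$. Also $\|e^{H/2}\cdot x\|^2=\langle e^H\cdot x,x\rangle$. Hence
\begin{equation}\label{eq:mid}
f(0)-2f(H/2)+f(H)\ge\tfrac12\|e^H\cdot x-x\|^2+\tfrac12\delta_\nu(k,ke^{-H})^2 .
\end{equation}

\begin{lemma}\label{lem:scale}
Let $\nu$ be dominant, $x\in V$ and $k\in K$. Then
\[
D:=\sup_{\beta\in\cB}\Big(\ell_\nu(\beta)+\tfrac12\|x\|^2-\tfrac12\|\beta k\cdot x\|^2\Big)=f(0)-\inf_Hf(H).
\]
If $D<\infty$, there are $x'\in V$ and $k'\in K$ with
\[
\mu(k'\cdot x')=\diag(\nu),\qquad \|x'-x\|^2+\delta_\nu(k',k)^2\le2D .
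\]
Moreover, $k'\cdot x'=\lim_p\beta_pk\cdot x$ for a sequence $\beta_p\in\cB$ along which the supremum is approached.
\end{lemma}

\begin{proof}
Consider the relation $\beta k=\tilde ke^H$, with $\beta\in\cB$ and $\tilde k\in K$. Every $\beta$ occurs in such a relation by the polar decomposition. Every $H$ occurs by the LQ factorization of $ke^{-H}$. By \eqref{eq:ell}, the relation gives $f(H)=\frac12\|\beta k\cdot x\|^2-\ell_\nu(\beta)$. This proves the formula for $D$.

Take $\beta_pk=k_pe^{H_p}$ with $f(H_p)\to\inf f$. Since $f(H_p/2)\ge\inf f$, inequality \eqref{eq:mid} gives
\[
\|e^{H_p}\cdot x-x\|^2+\delta_\nu(k_p,k)^2\le2D+o(1).
\]
Along a subsequence, $(e^{H_p}\cdot x,k_p)$ converges to a pair $(x',k')$ that satisfies the distance bound. The points $y_p=\beta_pk\cdot x$ then converge to $y=k'\cdot x'$.

For fixed $\beta\in\cB$, comparison of $\beta\beta_p$ with $\beta_p$ gives
\[
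\tfrac12\|\beta\cdot y_p\|^2-\ell_\nu(\beta)\ge\tfrac12\|y_p\|^2-o(1).
\]
Thus $\beta\mapsto\frac12\|\beta\cdot y\|^2-\ell_\nu(\beta)$ is minimal at the identity. Differentiating, we get $\re\tr((\mu(y)-\diag(\nu))\xi)=0$ for all lower triangular block diagonal $\xi$. The matrix $\mu(y)-\diag(\nu)$ is self-adjoint, so it is zero.
\end{proof}

We first prove Theorem~\ref{thm:holder} for targets that are scalar on each block. We use Hoffman's theorem \cite{Hoffman}: for every real matrix $A$ there is a constant $C$ such that, whenever the set $\{q\ge0:Aq=b\}$ is nonempty, every $p\ge0$ lies within distance $C\|Ap-b\|$ of it.

\begin{lemma}\label{lem:scalar}
For every representation $V$ there is a constant $C$ with the following property. If $b\in\Delta$ is constant on each block and $v\in V$, then there is $u\in V$ with $\mu(u)=\diag(b)$ and $\|u-v\|^2\le C\fnorm{\mu(v)-\diag(b)}$.
\end{lemma}

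\begin{proof}
Put $\eps=\fnorm{\mu(v)-\diag(b)}$, and assume $\eps>0$. All constants in this proof depend only on $V$. Let $V=\bigoplus_{\omega\in\Omega}V_\omega$, with $\Omega\subset\mathbb Z^n$ finite, be the orthogonal decomposition into weight spaces for the diagonal matrices. The diagonal of $\mu(x)$ is $\sum_\omega\|x_\omega\|^2\omega$.

\emph{Step 1: a generic set.} For $h\in\R^n$, let $V_h\subset V_\C$ be the complex span of the spaces $V_\omega$ with $\langle\omega,h\rangle\le0$. It is invariant under the parabolic subgroup of those $g\in G_\C$ for which $e^{t\diag(h)}ge^{-t\diag(h)}$ stays bounded as $t\to+\infty$. Hence $Y_h=G_\C\cdot V_h$ is the union of the translates of $V_h$ by unitary elements of $G_\C$. This set is closed and constructible, and therefore Zariski closed. There are only finitely many sets $Y_h$. So there is a nonzero polynomial $Z$ on $V_\C$ that vanishes on every $Y_h\ne V_\C$. Its restriction to $V$ is nonzero.

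We claim that
\begin{equation}\label{eq:cone}
Z(x)\neq0,\ k\in K\quad\Longrightarrow\quad b\in\operatorname{cone}\{\omega:(k\cdot x)_\omega\ne0\}.
\end{equation}
Otherwise, Farkas' lemma gives $h$ with $k\cdot x\in V_h$ and $\langle b,h\rangle>0$. Then $x\in Y_h$, so $Y_h=V_\C$. Consequently a unitary translate $y$ of a point of $\cF(b)$ lies in $V_h$. Since $b$ is constant on blocks, $\mu(y)=\diag(b)$. This gives $\langle b,h\rangle=\sum_\omega\|y_\omega\|^2\langle\omega,h\rangle\le0$, a contradiction.

\emph{Step 2: the perturbation.} Let $x$ maximize $|Z|$ on the ball $\|x-v\|\le\sqrt\eps$ in $V$. All norms on the space of polynomials of degree at most $\deg Z$ are equivalent. So the gradient of $y\mapsto Z(v+\sqrt\eps\,y)$ on $\|y\|\le2$ is at most a constant times $|Z(x)|$. It follows that $Z$ has no zero in $V$ within distance $c\sqrt\eps$ of $x$, for a constant $c>0$.

\emph{Step 3: the scaling.} Fix $k\in K$. Put
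\[
p_\omega=\|(k\cdot x)_\omega\|^2,\qquad p^0_\omega=\|(k\cdot v)_\omega\|^2,\qquad S=\{\omega:p_\omega\ge c^2\eps/|\Omega|\}.
\]
Then $|\sqrt{p_\omega}-\sqrt{p^0_\omega}|\le\sqrt\eps$. Deleting the components of $k\cdot x$ outside $S$ moves $x$ by less than $c\sqrt\eps$. By \eqref{eq:cone}, $b$ therefore lies in the cone generated by $S$.

The vector $\sum_\omega p^0_\omega\omega$ is the diagonal of $k\mu(v)k^*$, so it equals $b+O(\eps)$. Also $p^0_\omega=O(\eps)$ for $\omega\notin S$. There are finitely many possible sets $S$. Hoffman's theorem thus gives $q\ge0$, supported on $S$, with $\sum_\omega q_\omega\omega=b$ and $q_\omega=p^0_\omega+O(\eps)$. For $\omega\in S$ we have $|\sqrt{q_\omega}-\sqrt{p_\omega}|=O(\sqrt\eps)$ and $p_\omega\ge c^2\eps/|\Omega|$. Hence $q_\omega/p_\omega=O(1)$, and
\[
\frac{(q_\omega-p_\omega)^2}{p_\omega}=(\sqrt{q_\omega}-\sqrt{p_\omega})^2\big(1+\sqrt{q_\omega/p_\omega}\big)^2=O(\eps).
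\]

Consider $f(H)=\frac12\|e^H\cdot x\|^2-\tr(\diag(b)H)$, which is \eqref{eq:f} for $\nu=b$ and the identity of $K$. For $H=k^*\diag(h)k$ and $h_\omega=\langle\omega,h\rangle$, maximizing each summand over $h_\omega$ gives
\begin{align*}
f(0)-f(H)&=\sum_\omega\Big(\tfrac12p_\omega(1-e^{2h_\omega})+q_\omega h_\omega\Big)\\
&\le\frac12\sum_{\omega\in S}\Big(q_\omega\log\frac{q_\omega}{p_\omega}-q_\omega+p_\omega\Big)+\frac12\sum_{\omega\notin S}p_\omega=O(\eps).
\end{align*}
In the last step we used $q\log(q/p)-q+p\le(q-p)^2/p$. The bound is uniform in $k$ and $h$, so it holds for all $H$. Lemma~\ref{lem:scale} now gives a point of $\cF(b)$ within distance $O(\sqrt\eps)$ of $x$.
\end{proof}

To pass to general targets, we encode a spectrum by scalar equations along a chain of matrices. This is a standard device in the theory of quivers; see \cite{CBG}.

\begin{proof}[Proof of Theorem~\ref{thm:holder}]
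For each block of $G$, of size $N$ say, add new blocks of sizes $1,\dots,N-1$. Also add to $V$ the spaces of matrices $S_j\in\F^{j\times(j+1)}$, for $1\le j<N$. Let the enlarged group act on these by $S_j\mapsto g_jS_jg_{j+1}^{-1}$, where $g_N$ is the original block. Write $\mu_N(x)$ for the corresponding block of $\mu(x)$, and $b_1\ge\dots\ge b_N$ for that block of a dominant vector $b$. Consider the equations
\begin{equation}\label{eq:chain}
\begin{aligned}
S_jS_j^*-S_{j-1}^*S_{j-1}&=(b_j-b_{j+1})I,\qquad 1\le j<N,\\
\mu_N(x)-S_{N-1}^*S_{N-1}&=b_NI,
\end{aligned}
\end{equation}
where $S_0^*S_0=0$. Their left sides are the blocks of the enlarged moment map.

If \eqref{eq:chain} holds, induction shows that $S_jS_j^*$ has eigenvalues $b_i-b_{j+1}$ for $i\le j$. So $\mu_N(x)$ has eigenvalues $b_1,\dots,b_N$. Conversely, suppose that it has these eigenvalues. Then $\mu_N(x)-b_NI$ is positive semidefinite and singular, so it can be written as $S_{N-1}^*S_{N-1}$. Repeating this with $S_{N-1}S_{N-1}^*$, and so on, solves \eqref{eq:chain}.

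Now let $a,b\in\Delta$ and $v\in\cF(a)$. Extend $v$ to a solution of \eqref{eq:chain} for $a$. The equations for $b$ are solvable, and their right sides differ from those for $a$ by $O(\|a-b\|_1)$. Lemma~\ref{lem:scalar} gives a solution for $b$ within squared distance $O(\|a-b\|_1)$. Its component in $V$ lies in $\cF(b)$. Exchanging $a$ and $b$ completes the proof.
\end{proof}

\section{Logarithmic Capacity}\label{sec:capacity}

The constants in Section~\ref{sec:fixed} come from the polynomial $Z$ and from Hoffman's theorem. To obtain dimension-free bounds, we replace both by complex analysis. In this section and the next, $V$ has order $\kappa$.

\begin{definition}[Logarithmic Capacity]
For dominant $\nu$ and $x\in V_\C$, let
\[
\varphi_\nu(x)=\inf_{g\in G_\C}\Big(\tfrac12\|g\cdot x\|^2+\ell_\nu(g^{-1})\Big)\in[-\infty,\infty).
\]
\end{definition}

We use the complex group here even when $\F=\R$. The constant function $-\infty$ is counted as subharmonic.

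\begin{lemma}\label{lem:cap}
The function $\varphi_\nu$ is upper semicontinuous and has the following properties.
\begin{enumerate}[(i)]
\item $\varphi_\nu(\beta\cdot x)=\varphi_\nu(x)+\ell_\nu(\beta)$ for lower triangular $\beta\in G_\C$, and $\varphi_\nu(h\cdot x)\le\frac12\|x\|^2+\ell_\nu(h)$ for all $h\in G_\C$.
\item If $\mu(x)=\diag(\nu)$, then $\varphi_\nu(x)=\frac12\|x\|^2$.
\item If $\nu=\lambda(w)$ and $m=\|w\|^2>0$, then $\varphi_\nu(x)\le\frac m2\big(1+\log(\|x\|^2/m)\big)$.
\item $\varphi_\nu(y(\zeta))$ is subharmonic for every holomorphic curve $y(\zeta)$ in $V_\C$.
\end{enumerate}
\end{lemma}

Part (iv) is an instance of the minimum principle of Kiselman and Loeb \cite{Kiselman,Loeb}. We include a direct proof.

\begin{proof}
An infimum of continuous functions is upper semicontinuous. Part (i) follows from \eqref{eq:ell} and the identity
\[
\varphi_\nu(h\cdot x)=\inf_g\big(\tfrac12\|g\cdot x\|^2+\ell_\nu(hg^{-1})\big).
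\]

For (ii), the polar decomposition gives $\varphi_\nu(x)=\inf f$, where $f$ is the function \eqref{eq:f} over $\C$ with $k=I$. Its derivative at $0$ is $H\mapsto\tr((\mu(x)-\diag(\nu))H)=0$. By \eqref{eq:mid},
\[
f(H)-f(0)\ge2^p\big(f(2^{-p}H)-f(0)\big)\longrightarrow0\qquad(p\to\infty).
\]

For (iii), take $g=t^{1/\kappa}I$ with $t>0$. Since $\sum_j\nu_j=\kappa m$, we get $\varphi_\nu(x)\le\frac12t^2\|x\|^2-m\log t$. Minimize over $t$.

For (iv), it suffices to prove the sub-mean inequality on the unit disc. For positive definite block diagonal $S$, put $Q(x,S)=\frac12\|S^{1/2}\cdot x\|^2+\ell_\nu(S^{-1/2})$, so that $\varphi_\nu=\inf_SQ(\cdot,S)$. Let $\psi$ be a continuous function on the unit circle with $\psi>\varphi_\nu\circ y$. By compactness, there is a piecewise constant function $S(\zeta)$ on the circle with $Q(y(\zeta),S(\zeta))<\psi(\zeta)$. Its Fej\'er means $S_p$ are uniformly bounded and uniformly positive definite, and they converge to $S$ almost everywhere.

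By the matrix Fej\'er--Riesz theorem \cite{DR}, applied to each block, $S_p=\Gamma_p^*\Gamma_p$ on the circle, where $\Gamma_p$ is a matrix polynomial that is invertible on the closed disc. The function
\[
\zeta\mapsto\tfrac12\|\Gamma_p(\zeta)\cdot y(\zeta)\|^2+\ell_\nu(\Gamma_p(\zeta)^{-1})
\]
is subharmonic. Indeed, by the Cauchy--Binet formula, $\frac12\log\det(g_{(j)}g_{(j)}^*)$ is the logarithm of the norm of a holomorphic vector-valued function of $g$. For the last index of a block, where $\gamma_j(\nu)$ may be negative, it is pluriharmonic.

The value of this function at $0$ is at least $\varphi_\nu(y(0))$, and its boundary values are $Q(y,S_p)$. Letting $p\to\infty$ shows that $\varphi_\nu(y(0))$ is at most the mean of $\psi$. Finally, let $\psi$ decrease to $\varphi_\nu\circ y$.
\end{proof}

Now let $v,w\in V$ be nonzero, and put $a=\lambda(v)$, $c=\lambda(w)$ and $m=\|w\|^2$. We may replace $v$ and $w$ by independent $K$-translates without affecting the statements to be proved. So we assume that
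\[
\mu(v)=\diag(a),\qquad\mu(w)=\diag(c).
\]
Define
\[
\Phi(x)=\varphi_a(x)+\varphi_c(x)-\tfrac12\|x\|^2 .
\]
By Lemma~\ref{lem:cap}, $\Phi$ is upper semicontinuous and bounded above, and $\Phi\le\varphi_c$. The next lemma says that any point where $\Phi$ is finite can be corrected to an exact solution, and that the displacement is bounded by the gain in $\Phi$.

\begin{lemma}\label{lem:gain}
Let $x\in V$ and $k\in K$ satisfy $\Phi(k\cdot x)>-\infty$. Then there are $x'\in V$ and $k'\in K$ such that $\mu(k'\cdot x')=\diag(a+c)$ and
\[
\|x'-x\|^2+\delta_a(k',k)^2\le2\big(\Phi(k'\cdot x')-\Phi(k\cdot x)\big).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:scale} with $\nu=a+c$. By Lemma~\ref{lem:cap}(i), we have $D=\sup_{\beta\in\cB}\Phi(\beta k\cdot x)-\Phi(k\cdot x)$, which is finite. Upper semicontinuity gives $\Phi(k'\cdot x')\ge\Phi(k\cdot x)+D$. Finally, $\delta_a\le\delta_{a+c}$.
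\end{proof}

When $\F=\R$, our test points must be real, so we cannot average over circles. We average over a segment instead. For $0<\rho\le1$, let $\sigma$ be the probability measure $d\zeta/(\pi\sqrt{\rho^2-\zeta^2})$ on $[-\rho,\rho]$. The following estimates, of Cartan and Bernstein--Walsh type, are proved in Appendix~\ref{app:sub}.

\begin{lemma}\label{lem:sub}
Let $M\ge0$.
\begin{enumerate}[(i)]
\item Let $U$ be subharmonic near the disc $|\zeta|\le4\rho$, with $U\le M$ on this disc and $U(0)=0$. Then $\int U\,d\sigma\ge-3M$.
\item Let $W$ be subharmonic on $\C$, with $W(1)>-\infty$ and $W(\zeta)\le M\log|\zeta|+O(1)$ as $|\zeta|\to\infty$. Then $\int W\,d\sigma\ge W(1)-M\log(2+2/\rho)$.
\end{enumerate}
\end{lemma}

\section{Dimension-Free Continuity for Tensors}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The theorem is trivial if $v=0$ or $w=0$. Otherwise we use the notation of Section~\ref{sec:capacity}. For $(x,k)\in V\times K$, set
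\[
d(x,k)^2=\|x-v\|^2+\delta_a(k,I)^2 .
\]

\emph{Step 1: selection of a solution.} On the line $v+\zeta(w-v)$, the functions $\varphi_a$ and $\varphi_c$ are subharmonic. They are finite at $\zeta=0$ and $\zeta=1$, respectively. Polar sets have zero length, so both are finite for almost every real $\zeta$. Thus $\Phi$ is finite at some point of $V$. By Lemma~\ref{lem:gain}, $\Phi(k\cdot x)$ is then finite at some point of
\[
\mathcal S=\{(x,k)\in V\times K:\mu(k\cdot x)=\diag(a+c)\}.
\]
The set $\mathcal S$ is compact, because $\|x\|^2=\|v\|^2+m$ on it. Choose $(u,k)\in\mathcal S$ to maximize the upper semicontinuous function $\Phi(k\cdot u)-\frac14d(u,k)^2$, and put $r=d(u,k)$. Then $\lambda(u)=a+c$ and $\|u-v\|\le r$. It remains to bound $r$.

We claim that
\begin{equation}\label{eq:max}
\Phi(k\cdot u)-\tfrac14r^2\ge\Phi(k_1\cdot x_1)-\tfrac12d(x_1,k_1)^2\qquad\text{for all }(x_1,k_1)\in V\times K .
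\end{equation}
We may assume that the right side is finite. Let $(x',k')\in\mathcal S$ be given by Lemma~\ref{lem:gain}, and put $D'=\Phi(k'\cdot x')-\Phi(k_1\cdot x_1)$. The triangle inequality gives
\[
d(x',k')^2\le\big(d(x_1,k_1)+\sqrt{2D'}\big)^2\le2d(x_1,k_1)^2+4D' .
\]
So $\Phi(k'\cdot x')-\frac14d(x',k')^2$ is at least the right side of \eqref{eq:max}. This proves the claim.

\emph{Step 2: a curve of low degree.} For $\zeta\in\C$, define
\[
x(\zeta)=v+\zeta(u-v),\qquad h(\zeta)=I+\zeta(k-I),\qquad y(\zeta)=h(\zeta)\cdot x(\zeta).
\]
The action is polynomial of degree $\kappa$, so it extends to singular matrices. The curve $y$ is therefore a polynomial of degree at most $\kappa+1$, with $y(0)=v$ and $y(1)=k\cdot u$.

Let $|\zeta|\le1/4$, so that $\|h(\zeta)-I\|_2\le1/2$. Split $h(\zeta)_{(j)}$ into its square principal submatrix $S_j(\zeta)$ and the remaining columns $T_j(\zeta)$. The matrix $T_j(\zeta)$ is $\zeta$ times the corresponding part of $k$. Hence
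\[
\|S_j(\zeta)^{-1}\|_2\le2,\qquad\fnorm{T_j(\zeta)}^2=\tfrac12|\zeta|^2\fnorm{P_j(k)-P_j(I)}^2 .
\]
The function $L(\zeta)=\sum_j\gamma_j(a)\log|\det S_j(\zeta)|$ is harmonic. Put $A(\zeta)=\ell_a(h(\zeta))-L(\zeta)$. Then
\[
A(\zeta)=\frac12\sum_j\gamma_j(a)\log\det\big(I+(S_j^{-1}T_j)(S_j^{-1}T_j)^*\big)\le2|\zeta|^2\delta_a(k,I)^2 .
\]
On the other hand, \eqref{eq:angles} for the pair $h(\zeta),I$ gives $\delta_a(h(\zeta),I)^2\le2A(\zeta)$. Setting $E(\zeta)=A(\zeta)+\frac12\|x(\zeta)-v\|^2$, we conclude that
\begin{equation}\label{eq:E}
\tfrac12\|x(\zeta)-v\|^2+\tfrac12\delta_a(h(\zeta),I)^2\le E(\zeta)\le2|\zeta|^2r^2 .
\end{equation}

\emph{Step 3: the two capacities on the curve.} Define
\[
U(\zeta)=\varphi_a(y(\zeta))-L(\zeta)-\re\langle x(\zeta),v\rangle+\tfrac12\|v\|^2,\qquad W(\zeta)=\varphi_c(y(\zeta)).
\]
By Lemma~\ref{lem:cap}(iv), $U$ is subharmonic for $|\zeta|<1/4$, and $W$ is subharmonic on $\C$. Parts (i) and (ii) of that lemma give
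\[
U(\zeta)\le E(\zeta)\le2|\zeta|^2r^2,\qquad U(0)=0,\qquad W(1)\ge\Phi(k\cdot u)>-\infty .
\]
Part (iii) gives $W(\zeta)\le(\kappa+1)m\log|\zeta|+O(1)$ at infinity. We take $\rho=1/40$ in Lemma~\ref{lem:sub} and obtain
\begin{equation}\label{eq:avg}
\int U\,d\sigma\ge-96\rho^2r^2,\qquad\int W\,d\sigma\ge W(1)-(\kappa+1)m\log82 .
\end{equation}

\emph{Step 4: comparison.} Let $\zeta\in[-\rho,\rho]$. Then $x(\zeta)\in V$ and $h(\zeta)\in G$. Factor $h(\zeta)=\beta k_\zeta$ with $\beta\in\cB$ and $k_\zeta\in K$. By Lemma~\ref{lem:cap}(i),
\begin{align*}
\Phi(k_\zeta\cdot x(\zeta))&=\varphi_a(y(\zeta))+W(\zeta)-\ell_{a+c}(h(\zeta))-\tfrac12\|x(\zeta)\|^2\\
&=U(\zeta)+W(\zeta)-E(\zeta)-\ell_c(h(\zeta)).
\end{align*}
By \eqref{eq:E}, we have $\frac12d(x(\zeta),k_\zeta)^2\le E(\zeta)\le2\rho^2r^2$. Since $c\ge0$ and $\sum_jc_j=\kappa m$, we also have
\[
\ell_c(h(\zeta))\le\kappa m\log\|h(\zeta)\|_2\le\kappa m\log(1+2\rho).
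\]
Insert the pair $(x(\zeta),k_\zeta)$ into \eqref{eq:max}. This yields
\[
W(1)-\tfrac14r^2\ge U(\zeta)+W(\zeta)-4\rho^2r^2-\kappa m\log(1+2\rho).
\]
Integrating against $\sigma$ and using \eqref{eq:avg}, we find
\[
\Big(\frac14-100\rho^2\Big)r^2\le(\kappa+1)m\log(82\cdot1.05)\le\frac92(\kappa+1)m .
\]
The coefficient on the left is $3/16$. Therefore $r^2\le24(\kappa+1)m$.
\end{proof}

\section{Continuity for Arbitrary Compact Groups}\label{sec:compact}

In this section $K$ is a compact connected Lie group with Lie algebra $\mathfrak k$. Equip $\mathfrak p=\mathrm i\mathfrak k$ with an invariant inner product. The moment map $\mu:V\to\mathfrak p$ is defined by $(\mu(x),H)=\frac12\frac d{dt}\big|_{t=0}\|e^{tH}\cdot x\|^2$. The curve $h(\zeta)$ of Section~\ref{sec:main} is no longer available, so we use a circle in $V$.

\begin{proof}[Proof of Theorem~\ref{thm:compact}]
Replace $K$ by $K\times\mathrm U(1)$, with the second factor acting by scalars. This appends the coordinate $\|x\|^2$ to $\lambda(x)$. Let $G$ be the complexification of $K$, and let $\cB$ be the Borel subgroup given by the negative roots.

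For a dominant integral weight $\nu$, let $\pi_\nu$ be the irreducible unitary representation with unit highest weight vector $e_\nu$. Set $\ell_\nu(g)=\log\|\pi_\nu(g)^*e_\nu\|$. In the Iwasawa decomposition $g=ne^Hk$, with $n$ in the unipotent radical of $\cB$, this equals $(\nu,H)$. So the definition extends linearly to the closed chamber, each point of which is a nonnegative combination of dominant integral weights. The extended function has the following properties.
\begin{itemize}
\item $\ell_\nu(\beta gk)=\ell_\nu(\beta)+\ell_\nu(g)$ for $\beta\in\cB$ and $k\in K$.
\item $\ell_\nu$ is plurisubharmonic on $G$.
\item For $H\in\mathfrak p$, the function $t\mapsto\ell_\nu(e^{tH})$ is convex, with derivative $(\nu,H)$ at $0$.
\end{itemize}

Consequently \eqref{eq:mid} holds for $k=I$ with the term $\delta_\nu$ omitted. The proof of Lemma~\ref{lem:scale} applies with the same omission. Its last step uses that the Lie algebra of $\cB$ projects onto $\mathfrak p$ along $\mathfrak k$. Parts (i)--(iii) of Lemma~\ref{lem:cap} have the same proofs, with the scalar factor used in (iii).

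Part (iv) follows from Loeb's minimum principle \cite{Loeb}: if $F(x,g)$ is plurisubharmonic on $V\times G$ and $F(x,kg)=F(x,g)$ for all $k\in K$, then $\inf_gF(x,g)$ is plurisubharmonic or identically $-\infty$. Thus Lemma~\ref{lem:gain} also holds for $k=I$, with $\delta_a$ omitted.

Assume $v\ne0$, since otherwise $u=w$ works. Normalize $v,w$ and define $a,c,m,\Phi$ as in Section~\ref{sec:capacity}. On the circle $|\zeta|=1$, the mean of $\varphi_a(v+\zeta w)$ is at least $\varphi_a(v)=\frac12\|v\|^2$. On this circle we also have $\varphi_c(v+\zeta w)=\varphi_c(w+\zeta^{-1}v)$, whose mean is at least $\varphi_c(w)=\frac12m$. The mean of $\|v+\zeta w\|^2$ is $\|v\|^2+m$. Hence $\Phi(x)\ge0$ for some $x=v+\zeta w$ with $|\zeta|=1$.

Lemma~\ref{lem:gain} gives $u$ and $k'$ with $\lambda(u)=a+c$, so that $\|u\|^2=\|v\|^2+m$, and
\[
\|u-x\|^2\le2\Phi(k'\cdot u)\le2\varphi_c(k'\cdot u)\le m\big(1+\log(1+\|v\|^2/m)\big).
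\]
Since $\|x-v\|=\sqrt m$, the theorem follows.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The square-root continuity of the Schur--Horn mapping is a general property of moment maps for products of general linear groups. For a fixed representation, it holds uniformly on the whole moment cone. For tensors, it holds along segments of the moment polytope with a constant that depends only on the order. We do not know whether the factor $\kappa+1$ in Theorem~\ref{thm:main}, or the logarithm in Theorem~\ref{thm:compact}, can be replaced by an absolute constant. Proposition~\ref{prop:counter} shows that dimension-free estimates for arbitrary targets need further hypotheses.

\appendix

\section{Proof of Lemma~\ref{lem:sub}}\label{app:sub}

We use the standard representation theorems for subharmonic functions \cite{HK}. Write $z\in\C$ as $z=\frac\rho2(\xi+\xi^{-1})$ with $|\xi|\ge1$. The substitution $\zeta=\rho\cos\theta$ and Jensen's formula give
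\begin{equation}\label{eq:pot}
\int\log|\zeta-z|\,d\sigma(\zeta)=\log\frac{\rho|\xi|}2,\qquad |z|\le\rho|\xi| .
\end{equation}

(i) The function $M-U$ is nonnegative and superharmonic on the disc $|\zeta|<4\rho$. It is the sum of a nonnegative harmonic function and the potential of a positive measure with kernel
\[
\mathcal G(\zeta,z)=\log\frac{|16\rho^2-\bar z\zeta|}{4\rho|\zeta-z|}.
\]
By Harnack's inequality, the values of the harmonic part on $|\zeta|\le\rho$ are at most $5/3$ times its value at $0$.

If $|z|\ge2\rho$, Harnack's inequality in the disc of radius $2\rho$ gives $\mathcal G(\zeta,z)\le3\mathcal G(0,z)$ for $|\zeta|\le\rho$. If $|z|<2\rho$, then \eqref{eq:pot} gives
\[
\int\mathcal G(\zeta,z)\,d\sigma(\zeta)\le\log9\le4\log2\le4\mathcal G(0,z).
\]
Hence $\int(M-U)\,d\sigma\le4(M-U(0))=4M$, which proves (i).

(ii) The Riesz measure $\eta$ of $W$ has mass at most $M$. The representation theorem for functions of logarithmic growth, normalized at the point $1$, reads
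\[
W(\zeta)=W(1)+\int\log\frac{|\zeta-z|}{|1-z|}\,d\eta(z).
\]
By \eqref{eq:pot}, the mean of the integrand with respect to $\sigma$ is at least
\[
\log\frac{\rho|\xi|/2}{1+\rho|\xi|}\ge-\log(2+2/\rho).
\]
Integration against $\eta$ proves (ii). \qed

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

We use the rigid quadruples of projections with scalar sum described in \cite{KRS}, and verify the properties that we need. Let $N=2M+1$ and $\alpha=4M/N=2-2/N$. Take $V=(\F^{N\times M})^4$, with the action used for Horn's problem. Let $\cF(b)$ be the set of quadruples with $X_j^*X_j=I$ and $\sum_jX_jX_j^*=\alpha I$. For such a quadruple, the matrices $P_j=X_jX_j^*$ are projections of rank $M$.

Put $t_i=2i/N$ for $0\le i<N$, and let $T=\diag(t_i)$. Apart from one zero, the eigenvalues of $T$ form $M$ pairs $t,2-t$. So $T$ is a sum of two projections of rank $M$. The matrix $\alpha I-T$ has the same eigenvalues, so it is also such a sum. Thus $\cF(b)$ is nonempty.

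Conversely, $P_1+P_2$ has the eigenvalues $t_i$ at every point of $\cF(b)$. To see this, recall that the eigenvalues in $(0,2)$ of a sum of two projections are symmetric about $1$. The matrix $P_1+P_2$ has rank at most $2M$, so $0$ is an eigenvalue. Suppose that $4j/N$ is an eigenvalue, with $j<M$. The symmetry for $P_3+P_4=\alpha I-P_1-P_2$ shows that $2-4(j+1)/N$ is an eigenvalue of $P_1+P_2$. The symmetry for $P_1+P_2$ then shows that $4(j+1)/N$ is one too. This produces all $N$ numbers $t_i$.

Now let $v=(Y_1,\dots,Y_4)$, where $Y_1=Y_2$ and $Y_3=Y_4$ are isometries with orthogonal ranges, and put $Q_j=Y_jY_j^*$. The sum $\sum_jQ_j$ has eigenvalues $2,\dots,2,0$, so $\|\lambda(v)-b\|_1=2\alpha<4$. The eigenvalues of $Q_1+Q_2$ lie in $\{0,2\}$. For every $u\in\cF(b)$, the Hoffman--Wielandt inequality therefore gives
\[
8\|u-v\|^2\ge\fnorm{P_1+P_2-Q_1-Q_2}^2\ge\sum_i\min(t_i,2-t_i)^2=\frac{N^2-1}{3N}.
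\]
All these vectors have squared norm $4M=2(N-1)$. After normalization, the spectra differ by at most $1/M$, while the squared distance is at least $(N+1)/(48N)>1/49$. \qed

\section{Application in Landscape Analysis}\label{app:landscape}

Let $V$ have order $\kappa$, let $R>0$, let $\mathcal C\subset\R^n$ be convex, and let $J:\mathcal C\to\R$ be convex. Consider the problem
\[
\min_{x\in\cM}\ \mathcal E(x)=J(\lambda(x)),\qquad \cM=\{x\in V:\|x\|=R,\ \lambda(x)\in\mathcal C\}.
\]
The function $J$ need not be symmetric in the eigenvalues.

\begin{corollary}
Every local minimizer of $\mathcal E$ on $\cM$ is a global minimizer. Let $v\in\cM$ be a point that is not a global minimizer. Suppose that, near $v$, the set $\cM$ is a smooth submanifold and $\mathcal E$ is $C^2$ on it, and that $v$ is a critical point. Then the smallest eigenvalue $\theta$ of the Riemannian Hessian at $v$ satisfies
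\[
\theta\le-\frac{\mathcal E(v)-\inf_\cM\mathcal E}{16(\kappa+1)R^2}.
\]
\end{corollary}

\begin{proof}
Let $v,w\in\cM$ with $\mathcal E(w)<\mathcal E(v)$. Corollary~\ref{cor:segment} gives points $u_t\in\cM$ with
\[
\|u_t-v\|^2\le32(\kappa+1)R^2t,\qquad\mathcal E(u_t)\le\mathcal E(v)-t\big(\mathcal E(v)-\mathcal E(w)\big).
\]
So $v$ is not a local minimizer. At a smooth critical point, Taylor's formula gives
\[
\mathcal E(u_t)-\mathcal E(v)\ge\tfrac\theta2\|u_t-v\|^2-o(t).
\]
Letting $t\to0$, we get $\theta<0$ and $16(\kappa+1)R^2|\theta|\ge\mathcal E(v)-\mathcal E(w)$. Take the supremum over $w$.
\end{proof}

For example, take the oblique manifold $\{X\in\F^{N\times p}:\diag(X^*X)=\mathbf 1\}$, for which $\kappa=2$ and $R^2=p$. Let $\mathcal E$ be any convex function of the ordered eigenvalues of $X^*X$. At every nonoptimal critical point near which $\mathcal E$ is $C^2$, there is a unit tangent direction with curvature at most $-(\mathcal E(X)-\inf\mathcal E)/(48p)$. The corollary applies in the same way to least squares fitting of the spectrum of a sum of positive semidefinite matrices with fixed spectra, and to least squares fitting of quantum marginal spectra.

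\end{document}
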